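\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\Sq}{\mathbb{S}^q}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fb}{\bar F}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the worst-case size of two omnibus tests\\ of uniformity on the hypersphere}
\author{Claude}
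\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under uniformity on $\Sq$, the smooth maximum and Poisson kernel statistics are known to converge to weighted sums of chi-squared variables. This convergence does not control the ratio of the actual size to the nominal level when the level is small. For a fixed dimension and tuning parameter, we find how the supremum of this ratio over all levels behaves as the sample size $n$ grows. If the parameter does not exceed a threshold, equal to $1/(q+1)$ for the Poisson kernel, the supremum is at most $1+C_q/n$ for every $n$, where $C_q$ depends only on $q$. The order $1/n$ is exact, and we identify its coefficient. Above the threshold, the supremum grows exponentially in $n$. In that case, we show that a monotone transformation of the statistic restores the bound $1+O(1/n)$, and we characterize the critical strength of the transformation.
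\end{abstract}

\section{Introduction}
\label{sec:intro}

Observations that record only a direction are modeled as points of the hypersphere $\Sq:=\{\bx\in\mathbb{R}^{q+1}:\bx'\bx=1\}$, $q\geq1$; see \cite{Mardia1999} for the theory and its applications. Given independent observations $\bX_1,\ldots,\bX_n$ with a common distribution $\mathrm{P}$, the analysis usually begins with a test of
\begin{align*}
\Hcal_0:\mathrm{P}=\nu_q\quad\text{vs.}\quad\Hcal_1:\mathrm{P}\neq\nu_q,
\end{align*}
where $\nu_q$ is the uniform distribution. Many tests for this problem belong to the Sobolev class of \cite{Gine1975}. \cite{FG2023} added two omnibus families to this class: the \emph{smooth maximum} test, with parameter $\kappa>0$, and the \emph{Poisson kernel} test, with parameter $0<\rho<1$, which extends a circular test of \cite{Pycke2010}. Their Theorem 1 gives the null limits of both statistics. It implies that the asymptotic $p$-value $p_n$ satisfies $\PP_{\Hcal_0}[p_n\leq\alpha]\to\alpha$ for each fixed $\alpha$. However, when a very small $p$-value is reported, or many samples are screened with a multiplicity correction, what matters is the ratio $\PP_{\Hcal_0}[p_n\leq\alpha]/\alpha$ at levels that may be arbitrarily small in relation to $n$.

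Limit theorems of this type have been refined in several ways. Expansions and bounds of order $1/n$ for the absolute error are due to \cite{Gotze1979} and \cite{Bentkus1999}; see \cite{Liu2026} for sharp rates under third moments. Formulas of Cram\'er type \citep{Osipov1979,Drton2020} treat the relative error in a moderate deviation zone, which leaves out the smallest levels. At all levels, the tail comparison of \cite{Nayar2018} and \cite{Pinelis2016} bounds the ratio by an absolute constant for the Rayleigh test, which is not omnibus. \cite{Bobkov2024} study when the supremum of the ratio between the density of a normalized sum and the Gaussian density tends to one. This requires strictly subgaussian summands, hence vanishing third moments, a property that fails for the vector of spherical harmonics of degrees one and two.

The aim of this paper is to determine the behavior of
\begin{align}
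M_n:=\sup_{0<\alpha\leq1}\frac{\PP_{\Hcal_0}[p_n\leq\alpha]}{\alpha}\label{eq:Mn}
\end{align}
for both tests, for every fixed $q\geq1$ and every fixed parameter. We obtain a dichotomy. Up to and including a threshold value of the parameter, $n(M_n-1)$ converges to a positive constant, and $M_n\leq1+C_q/n$ for all $n$. Beyond the threshold, $n^{-1}\log M_n$ converges to a positive constant. For the second case we give corrected $p$-values that are again valid at all levels up to a factor $1+O(1/n)$.

The threshold itself has already appeared in a different problem. \cite{Mun2026a,Mun2026b} showed that it separates continuous from discontinuous phase transitions in the noisy transformer model, whose interaction is the smooth maximum kernel. Two ingredients below are theirs: the use of a sharp entropy inequality \citep{Beckner1993} on one side of the threshold, and a perturbation by harmonics of degrees one and two on the other. These determine the sign of the large deviation exponent of $M_n$, but leave a factor $e^{o(n)}$ undecided. To reach $1+O(1/n)$ we add a cubic remainder to the entropy inequality, and we prove a second-order tail expansion in a zone wide enough to meet the resulting bound. At the threshold, where the leading term of the Cram\'er series vanishes, the conclusion also depends on the sign of a second-order coefficient.

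Section \ref{sec:tests} recalls the statistics and isolates the property of their weights that we use. Section \ref{sec:theory} states the results. All proofs are collected in Appendix \ref{app:proofs}.

\section{Test statistics}
\label{sec:tests}

\subsection{Common framework}

From now on, probabilities are computed under $\Hcal_0$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $L^2(\nu_q)$. Let $E_k$ be the space of spherical harmonics of degree $k$, let $\Pi_k$ be the projection onto it, and put $d_k:=\dim E_k$ and $d:=d_1=q+1$. The reproducing kernel of $E_k$ is $Z_k(\bx'\by)$, where $Z_k$ is the multiple of the Gegenbauer polynomial $C_k^{(q-1)/2}$ (the Chebyshev polynomial if $q=1$) with $Z_k(1)=d_k$.

\begin{definition}[Normalized Sobolev statistic]
For weights such that
\begin{align}
v_1=1,\qquad r:=v_2\in[0,1),\qquad 0\leq v_k\leq r^{k-1}\quad(k\geq2),\label{eq:W}
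\end{align}
and with independent chi-squared variables, set
\begin{align*}
V_n:=\frac1n\sum_{i,j=1}^n\sum_{k=1}^\infty v_kZ_k(\bX_i'\bX_j),\qquad V_\infty:=\sum_{k=1}^\infty v_k\chi^2_{d_k},\qquad \tau:=\sum_{k=1}^\infty v_kd_k.
\end{align*}
\end{definition}

Let $\Fb_n(x):=\PP[V_n>x]$ and $\Fb(x):=\PP[V_\infty>x]$. The asymptotic $p$-value is $p_n=\Fb(V_n)$, so that \eqref{eq:Mn} reads $M_n=\sup_{x}\Fb_n(x)/\Fb(x)$.

For a probability measure $\mu$ on $\Sq$, we define its harmonic components, energy, and relative entropy by
\begin{align*}
\mu_k(\bx):=\int Z_k(\bx'\by)\,\rd\mu(\by),\qquad Q(\mu):=\sum_{k=1}^\infty v_k|\mu_k|^2,\qquad H(\mu):=\int\log\frac{\rd\mu}{\rd\nu_q}\,\rd\mu,
\end{align*}
with $H(\mu)=\infty$ if $\mu$ has no density. Since $|\mu_k|^2\leq d_k$, the energy is weakly continuous and at most $\tau$. If $\hat\mu$ is the empirical measure of the sample, then $V_n=nQ(\hat\mu)$.

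\subsection{Smooth maximum and Poisson kernel}

\cite{FG2023} consider the kernels
\begin{align*}
\psi_1(\theta):=e^{\kappa(\cos\theta-1)},\qquad \psi_2(\theta):=\frac{1-\rho^2}{(1-2\rho\cos\theta+\rho^2)^{(q+1)/2}},
\end{align*}
and the statistics $T_{n,\ell}:=(2/n)\sum_{i<j}\tilde\psi_\ell(\cos^{-1}(\bX_i'\bX_j))$, where $\tilde\psi_\ell$ is $\psi_\ell$ minus its null mean. By their Proposition 3, $\tilde\psi_\ell(\theta)=\sum_{k\geq1}w_kZ_k(\cos\theta)$. Here $w_k$ is proportional to the modified Bessel function $\Ical_{k+(q-1)/2}(\kappa)$ if $\ell=1$, and $w_k=\rho^k$ if $\ell=2$. With $v_k=w_k/w_1$, we have $T_{n,\ell}=w_1(V_n-\tau)$, and their null limit is $T_{\infty,\ell}:=w_1(V_\infty-\tau)$.

Both kernels satisfy \eqref{eq:W}. This is clear for $\ell=2$. For $\ell=1$, it follows from the inequality $\Ical_{s-1}\Ical_{s+1}\leq\Ical_s^2$, $s\geq1$ \citep{Thiru1951}. In this case $r$ is the mean resultant length of a von Mises--Fisher distribution on $\mathbb{S}^{q+2}$, so it increases strictly from $0$ to $1$ with $\kappa$. Table \ref{tbl:thr} gives the parameter at which $r=1/(q+1)$.

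\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\toprule
Test & $r$ & Solution of $r=1/(q+1)$\\
\midrule
Smooth maximum & $\Ical_{(q+3)/2}(\kappa)/\Ical_{(q+1)/2}(\kappa)$ & $\kappa_q^*$ \ ($\kappa_1^*\approx2.45$, $\kappa_2^*\approx1.82$)\\
Poisson kernel & $\rho$ & $1/(q+1)$\\
\bottomrule
\end{tabular}
\caption{\small Thresholds for the tuning parameters.}
\label{tbl:thr}
\end{table}

\section{Theoretical properties}
\label{sec:theory}

\subsection{Expansion of the null tail}

Let $t_{jkl}:=\int(Z_jZ_kZ_l)(\bx'\by)\,\rd\nu_q(\by)$, and consider the commuting operators $\Delta_kf(x):=\EE[f(x-v_k\chi_2^2)]-f(x)$. We set
\begin{align}
A:=\frac1{12}\sum_{j,k,l=1}^\infty t_{jkl}\,\Delta_j\Delta_k\Delta_l\Fb-\frac14\sum_{k=1}^\infty d_k\,\Delta_k^2\Fb,\qquad a:=\frac{1-(q+1)r}{4(q+3)(1-r)}.\label{eq:A}
\end{align}
The series converge absolutely by Lemma \ref{lem:tail} in the appendix.

\begin{proposition}[Second-order tail expansion]\label{prp:exp}
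Assume \eqref{eq:W} with $r\leq r_0<1$. There are a constant $C$ and polynomials $\Xi_n$, with $\Xi_n(t)=at^2+O((\log n)^Ct^3)$ on $[0,1]$, such that for $n\geq n_0$ and $0\leq x\leq n^{7/10}$,
\begin{align}
\log\frac{\Fb_n(x)}{\Fb(x)}=-n\,\Xi_n\Big(\frac xn\Big)+\frac1n\bigg(\frac{A(x)}{\Fb(x)}+ax^2\bigg)+O\bigg((\log n)^C\Big(\frac{1+x}{n}\Big)^{3/2}\bigg).\label{eq:exp}
\end{align}
If $r\leq1/(q+1)$, then also $\Xi_n(t)\geq at^2/2$ for $0\leq t\leq n^{-3/10}$. The constants, including $n_0$, depend only on $q$ and $r_0$.
\end{proposition}

For fixed $x$, this gives $\Fb_n(x)=\Fb(x)+A(x)/n+o(1/n)$, and in particular Theorem 1 of \cite{FG2023}. What we need for $M_n$ is that the remainder is $o((1+x)/n)$ on the whole range, and that the range extends beyond $n^{2/3}$.

\subsection{Validity at all significance levels}

The following theorem is our main result.

\begin{theorem}[Worst-case size]\label{thm:main}
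Fix $q\geq1$ and weights satisfying \eqref{eq:W}.
\begin{enumerate}
\item[(i)] If $r\leq1/(q+1)$, then, with a constant $C_q$ that depends only on $q$,
\begin{align*}
\Fb_n(x)\leq\Big(1+\frac{C_q}{n}\Big)\Fb(x)\qquad\text{for all }n\geq1\text{ and }x\in\mathbb{R}.
\end{align*}
Moreover,
\begin{align*}
\lim_{n\to\infty}n(M_n-1)=\max_{x\geq0}\frac{A(x)}{\Fb(x)}\in(0,\infty).
\end{align*}
\item[(ii)] If $r>1/(q+1)$, then
\begin{align*}
\lim_{n\to\infty}\frac1n\log M_n=\sup_\mu\Big\{\frac12Q(\mu)-H(\mu)\Big\}\in(0,\infty).
\end{align*}
\end{enumerate}
\end{theorem}

Table \ref{tbl:thr} translates the theorem into a statement on the two tests.

\begin{corollary}[Smooth maximum and Poisson kernel tests]
If $\ell=1$ and $\kappa\leq\kappa_q^*$, or $\ell=2$ and $\rho\leq1/(q+1)$, then
\begin{align*}
\PP[T_{n,\ell}>x]\leq(1+C_q/n)\,\PP[T_{\infty,\ell}>x]\qquad\text{for all }n\geq2\text{ and }x\in\mathbb{R}.
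\end{align*}
For every other value of the parameter, the supremum over $x$ of the ratio of these probabilities grows exponentially in $n$.
\end{corollary}

Thus, in case (i), the Bonferroni procedure applied to any number of samples of size at least $n$ has family-wise error rate at most $(1+C_q/n)\alpha$. The boundary case includes the circular Poisson kernel test with $\rho=1/2$.

\begin{remark}
The Rayleigh statistic corresponds to $r=0$. On the circle, \eqref{eq:A} then gives $A(x)/\Fb(x)=x(4-x)/16$, in agreement with the correction of \cite{Greenwood1955}. Hence $M_n=1+1/(4n)+o(1/n)$ for that test.
\end{remark}

Our proof gives no numerical value for $C_q$, and we do not know whether it can be chosen independently of $q$. The next bound is less precise, but it is explicit in every dimension. It compares $V_n$ with the gamma distribution that has the same mean and the same exponential decay rate as $V_\infty$.

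\begin{proposition}[Explicit finite-sample bound]\label{prp:gamma}
Assume \eqref{eq:W}. The inequality $\EE[e^{zV_n/2}]\leq(1-z)^{-\tau/2}$ holds for all $n\geq1$ and $0\leq z<1$ if and only if $r\leq1/(q+1)$. In that case, $\Fb_n(x)\leq(x/\tau)^{\tau/2}e^{-(x-\tau)/2}$ for all $n\geq1$ and $x\geq\tau$.
\end{proposition}

\subsection{Corrected $p$-values above the threshold}

For $c\geq0$, define
\begin{align*}
p_n(c):=\Fb\Big(\frac{V_n}{1+cV_n/n}\Big),\qquad M_n(c):=\sup_{0<\alpha\leq1}\frac{\PP[p_n(c)\leq\alpha]}{\alpha}.
\end{align*}
The transformation is increasing, so it changes only the calibration of the test. Under $\Hcal_0$, $p_n(c)$ is still asymptotically uniform.

\begin{theorem}[Critical correction]\label{thm:corr}
Fix $q\geq1$ and weights satisfying \eqref{eq:W} with $r>1/(q+1)$. Then
\begin{align*}
c_*:=\sup_{\mu:\,Q(\mu)>0}\Big\{\frac1{2H(\mu)}-\frac1{Q(\mu)}\Big\}\qquad\text{satisfies}\qquad0<-2a\leq c_*\leq\frac{\tau}{2(1-r)}.
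\end{align*}
For each $c>c_*$, $M_n(c)=1+O(1/n)$. For each $0\leq c<c_*$, $\liminf_{n\to\infty}n^{-1}\log M_n(c)>0$.
\end{theorem}

In particular, the explicit choice $c=\tau/(1-r)$ is always sufficient, although it may be very conservative for moderate $n$.

\appendix

\section{Proofs}
\label{app:proofs}

The proofs rely on five lemmas, which are stated and proved at the end of the appendix. We first fix some notation.

Unless stated otherwise, $C$ denotes positive constants depending only on $q$ and an upper bound $r_0<1$ for $r$, and ``large $n$'' is meant in the same uniform sense. Choose $K_n=\lceil C\log n\rceil\geq2$ so that
\begin{align}
\sum_{k>K_n}k^2d_k^2r_0^{k-1}\leq n^{-5}.\label{eq:Kn}
\end{align}
For $2\leq K\leq K_n$, let $E:=E_1\oplus\cdots\oplus E_K$ and $D:=\dim E\leq CK^q$. We decompose $m\in E$ as $m_1+m_\perp$, with $m_1=\Pi_1m$. The operator $W$ multiplies $E_k$ by $v_k$, and $Q(m):=\langle m,Wm\rangle$. Let $G$ be a standard Gaussian vector in $E$, independent of the sample, and put
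\begin{align*}
\hat m:=\hat\mu_1+\cdots+\hat\mu_K,\qquad \xi_n:=\hat m+n^{-5}G.
\end{align*}
Setting $v_k=0$ for $k>K$ turns $\Fb$ and $A$ into functions that we denote by $\Fb^K$ and $A^K$. Thus $\Fb^K(x)=\PP[Q(G)>x]$. The letter $L$ stands for quantities of the form $CK^C$, and $\tO(y)$ for quantities bounded in norm by $Ly$.

Let $\Lambda(f):=\log\int e^f\,\rd\nu_q$ and $\mathrm{P}_f:=e^{f-\Lambda(f)}\nu_q$. The potential $\phi_\mu:=\sum_kv_k\mu_k$ satisfies $\int\phi_\mu\,\rd\mu=Q(\mu)$. Since $\|f\|_\infty\leq d_k^{1/2}|f|$ on $E_k$, the Cauchy--Schwarz inequality gives
\begin{align}
\Big\|\sum_{k\geq j}v_k\mu_k\Big\|_\infty^2\leq\tau\sum_{k\geq j}v_k|\mu_k|^2.\label{eq:sup}
\end{align}

The inequality of \cite{Beckner1993} states that, for smooth $f$ with zero mean,
\begin{align}
\Lambda(f)\leq\frac12\sum_{k\geq1}\binom{k+q-1}{q}|\Pi_kf|^2.\label{eq:beckner}
\end{align}
The numbers $\binom{k+q-1}{q}d^{1-k}$ have successive ratios $(k+q)/(kd)$. They therefore equal $1$ for $k=1,2$ and are at most $3/4$ for $k\geq3$. Hence, if $r\leq1/d$, then for all real $s$,
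\begin{align}
\Lambda(s\phi_\mu)\leq\frac{s^2}2Q(\mu)-\frac{s^2}8\sum_{k\geq3}v_k|\mu_k|^2.\label{eq:subg}
\end{align}
We also use the lower bound in Sanov's theorem \citep[Theorem 6.2.10]{Dembo1998}. For the open set $\{Q>t\}$, it reads
\begin{align}
\liminf_{n\to\infty}n^{-1}\log\Fb_n(nt)\geq-H(\mu)\qquad\text{whenever }Q(\mu)>t.\label{eq:sanov}
\end{align}

\begin{proof}[Proof of Proposition \ref{prp:exp}]
We call \emph{negligible} any quantity that is $O(\exp(-n^{0.71}))$.

\textit{Step 1: an expansion for $\xi_n$.} Let $2\leq K\leq K_n$ and $0\leq x\leq n^{7/10}+1$, and put $\eps^2:=(1+x)/n$. Take $B$ and $\beta$ from Lemma \ref{lem:saddle}, and $\Psi$, $\Xi$, $a_K$, and $N$ from Lemma \ref{lem:normal}. Let $\mathcal{B}:=\{|m|\leq n^{-1/7}\}$. For large $n$, $\Psi(\mathcal{B})$ contains $\mathcal{B}/2$. Hoeffding's inequality, applied to each coordinate, gives
\begin{align*}
\PP[|\hat m|>n^{-1/7}/4]\leq2D\exp\{-n^{5/7}/(32D^2)\},
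\end{align*}
so $\PP[\xi_n\notin\Psi(\mathcal{B})]$ is negligible. We change variables by $\Psi$, which preserves $Q$, and note that $n|m|^{21}\leq n^{-2}$ on $\mathcal{B}$. With $m=G/\sqrt n$ and $\mathcal{E}:=\{Q(G)>x,\ m\in\mathcal{B}\}$, we obtain, up to a negligible term,
\begin{align}
\PP[nQ(\xi_n)>x]=e^{-n\Xi(x/n)}\,\EE[e^U;\mathcal{E}],\label{eq:U}
\end{align}
where
\begin{align*}
U=-nN(m)+\tilde B(m)+\frac\beta n-n\{\Xi(Q(m))-\Xi(x/n)\}+\tO\Big(\frac{|m|}n+n^{-3/2}\Big).
\end{align*}
Here $\tilde B:=B\circ\Psi+\log\det\nabla\Psi$ vanishes at $0$, and its derivatives of each fixed order are $\tO(1)$.

Put $Y:=1+|G_\perp|^2+Q(G)-x$ and $\eta:=(1-r)/(4D)$. We claim that, for every $x\geq0$,
\begin{align}
\EE[e^{\eta Y};Q(G)>x]\leq C\Fb^K(x).\label{eq:cond}
\end{align}
For each real $y\leq x$, direct integration gives $\EE[e^{(\chi_d^2-y)/4};\chi_d^2>y]\leq C(1+x)^{d/2-1}e^{-y/2}$. Apply this conditionally on $G_\perp$, with $y=x-Q(G_\perp)$. The claim follows from Lemma \ref{lem:tail}(a) and
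\begin{align*}
\EE\big[e^{Q(G_\perp)/2+\eta|G_\perp|^2}\big]=\prod_{k=2}^K(1-v_k-2\eta)^{-d_k/2}\leq\Big(1-\frac1{2D}\Big)^{-D/2}\prod_{k\geq2}(1-v_k)^{-d_k/2}\leq C.
\end{align*}

On $\mathcal{E}$ we have $x/n\leq Q(m)\leq|m|^2\leq\eps^2Y$. The part of degree $j$ of $nN(m)$ is $\tO(Y|m|^{j-2})$, because it contains two factors $m_\perp$. Also, $n\{Q(m)^j-(x/n)^j\}\leq jY|m|^{2j-2}$. It follows that $|U|=\tO(n^{-1/7}Y)\leq\eta Y/2$ for large $n$, and that
\begin{align*}
U=\frac{P_1(G)}{\sqrt n}+\frac{P_2(G)+a_Kx^2}{n}+\tO(\eps^3Y^3).
\end{align*}
Here $P_1:=\tilde B_1-N_3$ and $P_2:=\tilde B_2-N_4+\beta-a_KQ^2$, where the subscripts on $\tilde B$ and $N$ denote homogeneous Taylor terms. These polynomials do not depend on $n$ or $x$, and $P_1$ is odd. The first two terms in the last display are $\tO(\eps Y^2)$ and $\tO(\eps^2Y^2)$. Every fixed power of $Y$ is $\tO(e^{\eta Y/2})$, so with $P:=P_2+P_1^2/2$,
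\begin{align*}
e^U=1+\frac{P_1(G)}{\sqrt n}+\frac{P(G)+a_Kx^2}{n}+\tO(\eps^3e^{\eta Y}).
\end{align*}
Insert this into \eqref{eq:U}. The odd term integrates to zero since $\mathcal{E}$ is symmetric, and the remainder is controlled by \eqref{eq:cond}. In the other terms, dropping the restriction $m\in\mathcal{B}$ has a negligible effect. Negligible terms can be absorbed in the remainder, because $\Fb^K(x)\geq e^{-x/2}$ and $n\Xi(x/n)=\tO(n^{2/5})$. With $\tilde A(x):=\EE[P(G);Q(G)>x]$, we conclude that
\begin{align}
\frac{\PP[nQ(\xi_n)>x]}{\Fb^K(x)}&=e^{-n\Xi(x/n)}\bigg\{1+\frac1n\bigg(\frac{\tilde A(x)}{\Fb^K(x)}+a_Kx^2\bigg)+\tO(\eps^3)\bigg\},\label{eq:step1}\\
\frac{\tilde A(x)}{\Fb^K(x)}+a_Kx^2&=\tO(1+x).\label{eq:step1b}
\end{align}

\textit{Step 2: $\tilde A=A^K$ and $a_K=a$.} Neither $\tilde A$ nor $a_K$ involves $n$, so we may identify them by keeping $K$ fixed as $n\to\infty$. By \eqref{eq:step1}, $n\{\PP[nQ(\xi_n)>x]-\Fb^K(x)\}\to\tilde A(x)$. This sequence is bounded by a multiple of $(1+x)^2$: use \eqref{eq:step1} if $x\leq\sqrt n$, and $n\leq x^2$ otherwise. For $s>0$, write $\mathcal{L}f:=-(s/2)\int_0^\infty e^{-sx/2}f(x)\,\rd x$. Since $\EE|nQ(\xi_n)-nQ(\hat m)|=o(1/n)$, dominated convergence yields
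\begin{align}
\EE[e^{-snQ(\hat m)/2}]=\EE[e^{-sQ(G)/2}]+n^{-1}\mathcal{L}\tilde A+o(1/n).\label{eq:lap1}
\end{align}

We compute the left side again by the usual Gaussian linearization. Let $\phi:=(sW)^{1/2}G$, $\kappa_3:=\int\phi^3\,\rd\nu_q$, and $\kappa_4:=\int\phi^4\,\rd\nu_q-3|\phi|^4$. A Taylor expansion on $\{|G|\leq\log n\}$, in which the odd term has mean zero, gives
\begin{align*}
\EE[e^{-snQ(\hat m)/2}]=\EE\bigg[\Big(\int e^{i\phi/\sqrt n}\,\rd\nu_q\Big)^n\bigg]=\EE\bigg[e^{-|\phi|^2/2}\Big(1+\frac{\kappa_4}{24n}-\frac{\kappa_3^2}{72n}\Big)\bigg]+o(1/n).
\end{align*}
After weighting by $e^{-|\phi|^2/2}$ and normalizing, $\phi$ is a centered Gaussian field with covariance $-\sum_{k\leq K}u_kZ_k(\bx'\by)$, where $u_k:=(1+sv_k)^{-1}-1$. Its variance is constant and its covariance integrates to zero. By Wick's formula, the means of $\kappa_4$ and $\kappa_3^2$ are then $-6\sum d_ku_k^2$ and $-6\sum t_{jkl}u_ju_ku_l$. Comparing with \eqref{eq:lap1},
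\begin{align*}
\mathcal{L}\tilde A=\EE[e^{-sQ(G)/2}]\Big(\frac1{12}\sum_{j,k,l\leq K}t_{jkl}u_ju_ku_l-\frac14\sum_{k\leq K}d_ku_k^2\Big)=\mathcal{L}A^K.
\end{align*}
The last equality holds because adding an independent $v_k\chi_2^2$ multiplies the Laplace transform by $1+u_k$. Both functions are continuous, so $\tilde A=A^K$ on $[0,\infty)$. For fixed $K$, \eqref{eq:step1b} holds for every $x\geq0$. Letting $x\to\infty$ and using Lemma \ref{lem:tail}(b), we get $a_K=a$.

\textit{Step 3: return to $V_n$.} Take $K=K_n$ and $\Xi_n:=\Xi$. By \eqref{eq:Kn}, $|V_n-nQ(\xi_n)|\leq Cn^{-3}$ outside the event $\{|G|>n\}$, whose probability is negligible. Thus, up to negligible terms, $\Fb_n(x)$ lies between the tail probabilities of $nQ(\xi_n)$ at $x+Cn^{-3}$ and at $(x-Cn^{-3})_+$. By Lemma \ref{lem:tail}(a) and (c), undoing these shifts and replacing $(\Fb^K,A^K)$ with $(\Fb,A)$ changes the approximation \eqref{eq:step1} by a factor $1+O(n^{-2})$. Taking logarithms and using \eqref{eq:step1b} proves \eqref{eq:exp}.

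\textit{Step 4: the lower bound on $\Xi$.} Let $r\leq1/d$, and take $m\in E_1$ with $|m|^2=t\leq2n^{-3/10}$. By Lemma \ref{lem:saddle}, $I(\Psi(m))=H(\mu)$ for a measure with $Q(\mu)\geq Q(\Psi(m))=t$. Since $N(m)=0$, Lemmas \ref{lem:entropy}(a) and \ref{lem:normal} give $\Xi(t)\geq\gamma_qt^3-Lt^4$. Therefore, for $t\leq n^{-3/10}$ and large $n$,
\begin{align*}
\Xi(t)=\frac18\Xi(2t)+\frac a2t^2+\tO(t^4)\geq\frac a2t^2+\gamma_qt^3-Lt^4\geq\frac a2t^2.
\end{align*}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Proof of (i).} Take $r_0=1/d$, so that all constants depend only on $q$. The tail ratio equals one for $x<0$. For $x>n^{7/10}$ and large $n$, Lemmas \ref{lem:entropy}(a), \ref{lem:sanov}, and \ref{lem:tail}(a) give
\begin{align*}
\Fb_n(x)\leq\exp\Big\{(\log n)^C-\frac{x-1}2-\gamma_q\frac{(x-1)^3}{n^2}\Big\}\leq e^{-x/2}\leq\Fb(x).
\end{align*}
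For $0\leq x\leq n^{7/10}$, Proposition \ref{prp:exp} gives
\begin{align}
n\log\frac{\Fb_n(x)}{\Fb(x)}\leq\frac{A(x)}{\Fb(x)}+\frac a2x^2+\delta_n(1+x),\label{eq:mid}
\end{align}
where $\delta_n\to0$ depends only on $q$. Now $a\geq0$, and $a+r\geq1/C$ by \eqref{eq:A}. Hence Lemma \ref{lem:tail}(b) provides $x_0=x_0(q)\geq1$ such that, for $x\geq x_0$,
\begin{align}
\frac{A(x)}{\Fb(x)}+\frac a2x^2\leq-\frac a4x^2-\frac{qr}{12}x+o(x)\leq-\frac xC.\label{eq:neg}
\end{align}
Together, these bounds show that $\Fb_n(x)\leq\Fb(x)$ for all $x\geq x_0$ and $n\geq n_0(q)$.

On $[0,x_0]$, Proposition \ref{prp:exp} gives $n(\Fb_n/\Fb-1)=A/\Fb+o(1)$, uniformly in $x$ and in the weights, and $A/\Fb\leq C$ there. The continuous function $A$ has integral zero and, by \eqref{eq:neg}, is negative on $[x_0,\infty)$. Thus $A/\Fb$ has a positive maximum, attained in $[0,x_0]$. This proves the limit, and the inequality for $n\geq n_0$. For $n<n_0$, the bound $V_n\leq n\tau$ implies $M_n\leq e^{n_0\tau/2}\leq C$, so it suffices to enlarge $C_q$.

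\textit{Proof of (ii).} Let $\delta\leq\tau/2$ be the supremum in the statement. Since $a<0$, Lemma \ref{lem:entropy}(b) gives $\delta>0$. In Lemma \ref{lem:sanov} we have $J(t)\geq t/2-\delta$. With $\Fb(x)\geq e^{-x/2}$, this yields $\log M_n\leq n\delta+o(n)$. Conversely, $n^{-1}\log\Fb(nt)\to-t/2$ for $t>0$. By \eqref{eq:sanov}, $\liminf n^{-1}\log M_n\geq t/2-H(\mu)$ whenever $0<t<Q(\mu)$. Take the supremum over $t$ and $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:gamma}]
Let $r\leq1/d$, and put $S_j:=jV_j$ and $S_0:=0$. If $\phi$ is the potential of the empirical measure of the first $j$ observations, then $S_{j+1}=S_j+\tau+2j\phi(\bX_{j+1})$. By \eqref{eq:subg},
\begin{align*}
\EE[e^{sS_{j+1}/2}]\leq e^{s\tau/2}\,\EE[e^{(s+s^2)S_j/2}],\qquad s\geq0.
\end{align*}
The numbers $s_i:=z/(n-iz)$ satisfy $s_i+s_i^2\leq s_i/(1-s_i)=s_{i+1}$ for $0\leq i<n$. Iterating,
\begin{align*}
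\log\EE[e^{zV_n/2}]\leq\frac\tau2\sum_{i=0}^{n-1}s_i\leq\frac\tau2\int_0^n\frac{z\,\rd t}{n-tz}=-\frac\tau2\log(1-z).
\end{align*}
Markov's inequality with $z=1-\tau/x$ gives the tail bound. If $r>1/d$, Lemma \ref{lem:entropy}(b) provides $\mu$, $t<Q(\mu)$, and $0<z<1$ with $zt/2>H(\mu)$. Then $\EE[e^{zV_n/2}]\to\infty$ by \eqref{eq:sanov}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Here constants may also depend on $c$ and on the weights. Put $g_c(t):=t/(1+ct)$. For $c\geq0$, we have $c\geq c_*$ if and only if $2H(\mu)\geq g_c(Q(\mu))$ for all $\mu$. Lemma \ref{lem:entropy}(b) gives $c_*\geq-2a>0$.

For the upper bound on $c_*$, fix $\mu$ and write $Q=Q(\mu)$, $\phi=\phi_\mu$, and $y^2=Q-|\mu_1|^2$, with $y\geq0$. By \eqref{eq:sup} and $\int\mu_1^3\,\rd\nu_q=0$,
\begin{gather*}
|\phi|^2\leq Q-(1-r)y^2,\qquad\int\phi^4\,\rd\nu_q\leq\tau Q^2,\\
\int\phi^3\,\rd\nu_q=\int(\phi-\mu_1)(\phi^2+\phi\mu_1+\mu_1^2)\,\rd\nu_q\leq3\sqrt\tau\,yQ.
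\end{gather*}
Let $c=\tau/(2(1-r))$ and $s=1/(1+cQ)$. Then $\|s\phi\|_\infty^2\leq\tau/(4c)\leq1$. Since $e^u\leq1+u+u^2/2+u^3/6+u^4/12$ for $|u|\leq1$, maximizing over $y$ gives
\begin{align*}
\Lambda(s\phi)\leq\frac{s^2Q}2+s^4Q^2\Big(\frac\tau{8(1-r)}+\frac\tau{12}\Big)\leq\frac{s^2Q}2+\frac{cs^2Q^2}2=\frac{sQ}2.
\end{align*}
The variational inequality for entropy yields $H(\mu)\geq sQ-\Lambda(s\phi)\geq g_c(Q)/2$, as required.

Next, observe that $M_n(c)=\sup_{0\leq x\leq n\tau}\Fb_n(x)/\Fb(x_c)\geq1$, where $x_c:=ng_c(x/n)$. Let $c>c_*$. The function $g_{c_*}$ is $1$-Lipschitz, and $g_{c_*}(t)-g_c(t)\geq t^2/C$ on $[0,\tau]$. For $n^{7/10}<x\leq n\tau$ and large $n$, Lemma \ref{lem:sanov} therefore gives
\begin{align*}
\Fb_n(x)\leq\exp\{(\log n)^C+1/2-x_c/2-x^2/(Cn)\}\leq\Fb(x_c).
\end{align*}
For $x\leq n^{7/10}$, Proposition \ref{prp:exp} gives $n\log(\Fb_n(x)/\Fb(x))=A(x)/\Fb(x)+o(1+x^2)$, and $x-x_c=(c+o(1))x^2/n$, both uniformly as $n\to\infty$. By Lemma \ref{lem:tail}, $A(x)/(x^2\Fb(x))\to-a$ and $-(\log\Fb)'(x)\to1/2$ as $x\to\infty$. Since $a+c/2>0$, there is $x_0$ such that $\Fb_n(x)\leq\Fb(x_c)$ for $x_0\leq x\leq n^{7/10}$ and large $n$. On $[0,x_0]$, $\Fb_n(x)/\Fb(x_c)\leq\Fb_n(x)/\Fb(x)=1+O(1/n)$.

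Finally, if $c<c_*$, there are $\mu$ and $0<t<Q(\mu)$ with $2H(\mu)<g_c(t)$. Evaluating the ratio at $x=nt$ and using \eqref{eq:sanov} proves the exponential growth.
\end{proof}

We turn to the lemmas. Part (a) of the first one without the cubic term, and the perturbation in part (b), are due to \cite{Mun2026b}.

\begin{lemma}[Entropy and energy]\label{lem:entropy}
(a) There is $\gamma_q>0$ such that, if $r\leq1/d$, then $H(\mu)\geq Q(\mu)/2+\gamma_qQ(\mu)^3$ for all $\mu$.

(b) For any $r<1$, there is a family of measures along which $0<Q\to0$ and $H=Q/2+aQ^2+o(Q^2)$.
\end{lemma}

\begin{proof}
(a) Since $Q$ increases with the weights, we may assume $v_k=d^{1-k}$. Write $\phi=\phi_\mu$. The entropy of $\mu$ relative to $\mathrm{P}_\phi$ is $H(\mu)-Q(\mu)+\Lambda(\phi)$. Pinsker's inequality and \eqref{eq:subg} thus give
\begin{align}
H(\mu)-\frac12Q(\mu)\geq\frac12\|\mu-\mathrm{P}_\phi\|^2+\frac18\sum_{k\geq3}v_k|\mu_k|^2,\label{eq:deficit}
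\end{align}
where $\|\cdot\|$ is the total variation norm. Suppose that (a) fails. Then the right side of \eqref{eq:deficit} is $o(\eps^6)$ along a sequence of measures with $\eps^2:=Q(\mu)>0$. We may assume that the sequence converges weakly, so that its potentials converge uniformly.

If $\eps$ has a positive limit, the limiting measure satisfies $\mu=\mathrm{P}_\phi$, $Q(\mu)>0$, and $\mu_k=0$ for $k\geq3$. Then $\phi$ and $e^\phi$ are both polynomials, and $\phi$ is nonconstant on some great circle. On that circle, both are Laurent polynomials in $e^{i\theta}$. By analytic continuation, the second has no zeros in $\mathbb{C}\setminus\{0\}$, so it is a monomial. Being positive on the circle, it is constant, a contradiction.

If $\eps\to0$, then \eqref{eq:sup} and \eqref{eq:deficit} give $\phi=\mu_1+r\mu_2+o(\eps^3)=O(\eps)$ uniformly, $\mu_3=o(\eps^3)$, and
\begin{align*}
\mu_k=e^{-\Lambda(\phi)}\Pi_ke^\phi+o(\eps^3),\quad k=2,3,\qquad\Lambda(\phi)=O(\eps^2).
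\end{align*}
The equation for $k=2$ shows first that $\mu_2=O(\eps^2)$, hence $|\mu_1|\sim\eps$, and then that $\mu_2=(\mu_1^2-|\mu_1|^2)/(2(1-r))+O(\eps^3)$. The equation for $k=3$ becomes
\begin{align*}
\mu_3=\Pi_3\Big(r\mu_1\mu_2+\frac{\mu_1^3}6\Big)+o(\eps^3)=\Big(\frac r{2(1-r)}+\frac16\Big)\Pi_3\mu_1^3+o(\eps^3).
\end{align*}
By rotation invariance, $|\Pi_3\mu_1^3|$ is a fixed positive multiple of $|\mu_1|^3$. This contradicts $\mu_3=o(\eps^3)$.

(b) Take $u\in E_1$ with $|u|=1$, so that $\int u^4\,\rd\nu_q=3d/(d+2)$, and let $g:=(u^2-1)/(2(1-r))\in E_2$. The density $1+\eps u+\eps^2g$ has $Q=\eps^2+r\eps^4|g|^2$ and
\begin{align*}
H=\frac{\eps^2}2+\eps^4\int\Big(\frac{g^2}2-\frac{u^2g}2+\frac{u^4}{12}\Big)\rd\nu_q+O(\eps^5)=\frac Q2+\frac{\eps^4}{4(d+2)}\Big(d-\frac q{1-r}\Big)+O(\eps^5).
\end{align*}
The coefficient of $\eps^4$ in the last expression is $a$.
\end{proof}

\begin{lemma}[Large deviation upper bound]\label{lem:sanov}
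Let $J(t):=\inf\{H(\mu):Q(\mu)\geq t\}$. For large $n$ and all $x\geq1$, $\Fb_n(x)\leq\exp\{(\log n)^C-nJ((x-1)/n)\}$.
\end{lemma}

\begin{proof}
We may assume $x\leq n\tau$. Take $K=K_n$ and an $n^{-2}$-net of the unit sphere of $E$ with at most $(3n^2)^D$ points. If $V_n>x$, then $n|W^{1/2}\hat m|^2>x-n^{-4}$. Hence some point $h$ of the net satisfies $\int W^{1/2}h\,\rd\hat\mu\geq((x-1)/n)^{1/2}$. Chernoff's bound for this half-space of measures is $e^{-n\inf H}$, with the infimum taken over the half-space. Each $\mu$ in it has $Q(\mu)\geq(x-1)/n$, because $\int W^{1/2}h\,\rd\mu\leq Q(\mu)^{1/2}$. A union bound concludes the proof.
\end{proof}

The next lemma uses the functions $\Omega_j(x):=(1+x_+)^{d/2-1+j}e^{-x_+/2}$, $j=0,1,2$. Derivatives are understood almost everywhere.

\begin{lemma}[The limiting tail and its correction]\label{lem:tail}
(a) We have $\Omega_0/C\leq\Fb\leq C\Omega_0$ and $0\leq-\Fb'\leq\Fb/2$. In particular, $\Fb(x)\geq e^{-x/2}$ for $x\geq0$. Also, $-\Fb'(x)/\Fb(x)\to1/2$ as $x\to\infty$.

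(b) The series in \eqref{eq:A} converge absolutely. The function $A$ is continuous, vanishes on $(-\infty,0]$, and satisfies $|A|\leq C\Omega_2$ and $\int A=0$. As $x\to\infty$, uniformly over weights with $r\leq r_0$,
\begin{align*}
\frac{A(x)}{\Fb(x)}=-ax^2(1+o(1))+bx+o(x),
\end{align*}
where $|b|\leq C$. If $r\leq1/d$, then $b\leq-qr/12$.

(c) For $K=K_n$, we have $\Fb-\Fb^K=O(n^{-5}\Omega_0)$, $A-A^K=\tO(n^{-5}\Omega_2)$, and $(A^K)'=\tO(\Omega_2)$.
\end{lemma}

\begin{proof}
(a) Since $d\geq2$, the tail of $\chi_d^2$ has all the stated properties. Write $V_\infty=\chi_d^2+R$, where $R\geq0$ is independent of $\chi^2_d$ and $\EE[e^{(1/2+1/C)R}]\leq C$. The inequalities follow by conditioning on $R$, because $\Omega_j(x-y)\leq e^{y/2}\Omega_j(x)$ for $y\geq0$. Uniform integrability also gives, for $j=0,1,2$,
\begin{align}
\PP[\chi^2_{d+2j}+R>x]\sim\EE[e^{R/2}]\,\PP[\chi^2_{d+2j}>x],\qquad x\to\infty,\label{eq:conv}
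\end{align}
uniformly over all $R\geq0$ that obey such a moment bound. The same relation holds for the densities, and proves the last assertion.

(b) If $|f|\leq\Omega_j$, then $|\Delta_kf|\leq C\Omega_j$ for $k\geq2$. If also $j\leq1$, direct integration gives $|\Delta_1f|\leq C\Omega_{j+1}$. By (a), $\Fb(x-y)\leq e^{y/2}\Fb(x)$ for $y\geq0$, so $0\leq\Delta_k\Fb\leq Cv_k\Omega_0$ for $k\geq2$. Moreover, $t_{111}=0$ and $|t_{jkl}|\leq d_l^2$ for $j,k\leq l$. Applying the operator with the largest index first, we see that the terms of \eqref{eq:A} with largest index $l\geq2$ contribute at most $Cl^2d_l^2v_l\Omega_2$ in absolute value. This proves convergence, continuity, and the bound on $A$. Each term vanishes on $(-\infty,0]$. It also has integral zero, being the image of an integrable function under some $\Delta_j$.

The terms with no index equal to $1$ sum to $O(\Omega_0)$. For the others, the three-term recurrence
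\begin{align*}
t\,\frac{Z_k(t)}{d_k}=\frac{k+q-1}{2k+q-1}\frac{Z_{k+1}(t)}{d_{k+1}}+\frac{k}{2k+q-1}\frac{Z_{k-1}(t)}{d_{k-1}}
\end{align*}
shows that $t_{1kl}=0$ unless $|k-l|=1$, and that $t_{1,k,k+1}=d\binom{k+q-1}{k}$. Taking Laplace transforms shows that $(1-r)\Delta_1\Delta_2=r\Delta_1-\Delta_2$. Consequently,
\begin{align*}
A=-d(d+2)a\,\Delta_1^2\Fb-\frac{dq}{4(1-r)}\Delta_1\Delta_2\Fb+\frac d2\sum_{k\geq2}\binom{k+q-1}{k}\Delta_1\Delta_k\Delta_{k+1}\Fb+O(\Omega_0).
\end{align*}
Each term is a finite signed sum of probabilities of the form \eqref{eq:conv}. The tails of $\chi^2_{d+2}$ and $\chi^2_{d+4}$ are asymptotic to $x/d$ and $x^2/(d(d+2))$ times that of $\chi_d^2$. Each $\Delta_k$ with $k\geq2$ contributes the factor $\EE[e^{v_k\chi_2^2/2}]-1=v_k/(1-v_k)$. The $k$th term of the series is at most $Ck^qr_0^k\Omega_1$, so we may pass to the limit termwise and uniformly. This gives the expansion, with
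\begin{align*}
b=\frac12\sum_{k\geq2}\binom{k+q-1}{k}\frac{v_kv_{k+1}}{(1-v_k)(1-v_{k+1})}-\frac{qr}{4(1-r)^2}.
\end{align*}
We have $\binom{k+q-1}{k}\leq q(d/2)^{k-1}$. If $r\leq1/d$, then $dr^2/2\leq1/4$, and therefore
\begin{align*}
b\leq\frac{qr}{(1-r)^2}\bigg\{\frac12\sum_{j\geq1}\Big(\frac{dr^2}2\Big)^j-\frac14\bigg\}\leq-\frac{qr}{12}.
\end{align*}

(c) Part (a), applied to the truncated weights, gives $\Fb^K\leq\Fb\leq\Fb^K\prod_{k>K}(1-v_k)^{-d_k/2}$. With \eqref{eq:Kn}, this proves the first estimate. The terms of $A$ with an index above $K$ sum to $O(n^{-5}\Omega_2)$. There are $\tO(1)$ remaining terms, with coefficients $\tO(1)$. Applying the operator bounds from (b) to $\Fb-\Fb^K$ and to $(\Fb^K)'$ gives the other two estimates.
\end{proof}

The following lemma is the saddlepoint approximation of \cite{Daniels1954}, with control of the dependence on $K$.

\begin{lemma}[Density of $\xi_n$]\label{lem:saddle}
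For each $K\geq2$, there are a number $\beta=\tO(1)$ and smooth functions $I$ and $B$ on a ball $\{|m|\leq1/L\}$ of $E$, whose derivatives of each fixed order are $\tO(1)$, with the following properties. The function $I$ is invariant under the orthogonal group of $\mathbb{R}^{q+1}$, $I(m)=|m|^2/2+\tO(|m|^3)$, and $B(0)=0$. For each $m$ in the ball, $I(m)=H(\mu)$ for some $\mu$ with $\mu_1+\cdots+\mu_K=m$. For large $n$ with $K\leq K_n$, the density of $\xi_n$ on the ball is
\begin{align*}
\Big(\frac n{2\pi}\Big)^{D/2}\exp\Big\{-nI(m)+B(m)+\frac\beta n+\tO\Big(\frac{|m|}n+n^{-3/2}\Big)\Big\}.
\end{align*}
\end{lemma}

\begin{proof}
Since $\|f\|_\infty\leq\sqrt D|f|$ on $E$, the function $\Lambda$ is analytic and bounded by an absolute constant on the complex ball $|f|\leq1/(2\sqrt D)$. By Cauchy's estimates, its derivatives of each fixed order are $\tO(1)$ on the ball of half that radius. Also, $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)$ is the identity. Thus $\nabla\Lambda$ has an inverse $m\mapsto f$ on a ball $|m|\leq1/L$, with derivatives $\tO(1)$, and the eigenvalues of $\nabla^2\Lambda(f)$ lie in $[1/2,2]$ there. Define
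\begin{align*}
I(m):=\langle f,m\rangle-\Lambda(f)=H(\mathrm{P}_f),\qquad B(m):=-\tfrac12\log\det\nabla^2\Lambda(f).
\end{align*}
Only the density formula remains to be proved. Exponential tilting and Fourier inversion express the density at $m$ as
\begin{align}
e^{-nI(m)}\Big(\frac n{2\pi}\Big)^D\int_E\varphi(u)^n\exp\Big\{\frac{|f|^2+2i\langle f,u\rangle-|u|^2}{2n^8}\Big\}\,\rd u,\label{eq:inv}
\end{align}
where $\varphi(u):=e^{-i\langle u,m\rangle}\int e^{iu}\,\rd\mathrm{P}_f$.

We first show that
\begin{align}
1-|\varphi(u)|^2=\iint\{1-\cos(u(\by)-u(\bx))\}\,\rd\mathrm{P}_f(\by)\,\rd\mathrm{P}_f(\bx)\geq\frac{\min(|u|^2,1)}L.\label{eq:cramer}
\end{align}
Let $\lambda$ be the maximal length of the spherical gradient of $u$. Poincar\'e's inequality gives $\lambda\geq|u|$. On each great circle, $u$ is a trigonometric polynomial of degree at most $K$, so Bernstein's inequality bounds the Hessian of $u$ by $K\lambda$. Hence the derivative of $u$ at $\bx$ in the unit tangent direction $\be$ is at least $3\lambda/4$ on a set of pairs $(\bx,\be)$ of measure at least $1/L$. For these pairs, $g(\theta):=u(\bx\cos\theta+\be\sin\theta)-u(\bx)$ has $\lambda/2\leq g'\leq\lambda$ on $[0,\theta_0]$, where $\theta_0:=1/(4K)$. The integral of $1-\cos$ over any interval of length $l$ is at least $l\min(l^2,1)/C$. Changing variables, we get
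\begin{align*}
\int_{\theta_0/2}^{\theta_0}(1-\cos g(\theta))\sin^{q-1}\theta\,\rd\theta\geq\frac{\min(\lambda^2,1)}L.
\end{align*}
Since $\mathrm{P}_f\geq\nu_q/e$, integration in polar coordinates about $\bx$ proves \eqref{eq:cramer}.

By \eqref{eq:cramer}, the region $|u|>n^{-2/5}$ contributes at most $2(2\pi n^8)^{D/2}\exp(-n^{1/5}/L)\leq n^{-2-D/2}$ to the integral in \eqref{eq:inv}, for large $n$. On its complement, the last factor of the integrand is $1+O(n^{-8})$. There, put $u=y/\sqrt n$, and let $\Lambda_j$ be the $j$th derivative of $\Lambda$ at $f$, evaluated at $(y,\ldots,y)$. As $|y|\leq n^{1/10}$,
\begin{align*}
\varphi(u)^n=e^{-\Lambda_2/2}\Big\{1-\frac{i\Lambda_3}{6\sqrt n}+\frac1n\Big(\frac{\Lambda_4}{24}-\frac{\Lambda_3^2}{72}\Big)+\tO\big((1+|y|)^9n^{-3/2}\big)\Big\}.
\end{align*}
The odd term integrates to zero, and Gaussian moments of fixed order are $\tO(1)$. The integral in \eqref{eq:inv} is thus $(2\pi/n)^{D/2}e^{B(m)}\{1+\beta(m)/n+\tO(n^{-3/2})\}$, where $\beta(m)$ is the mean of $\Lambda_4/24-\Lambda_3^2/72$ for a centered Gaussian $y$ with covariance $\nabla^2\Lambda(f)^{-1}$. Finally, $\beta:=\beta(0)=\tO(1)$ and $\beta(m)=\beta+\tO(|m|)$.
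\end{proof}

The last lemma removes the terms of $I$ that are linear in $m_\perp$, without altering the statistic. The construction follows the classical scheme of Birkhoff normal forms.

\begin{lemma}[Normal form]\label{lem:normal}
For each $K\geq2$, there is a diffeomorphism $\Psi$ from a ball $\{|m|\leq1/L\}$ of $E$ onto its image, whose derivatives of each fixed order are $\tO(1)$, such that $\Psi(m)=m+\tO(|m|^2)$, $Q\circ\Psi=Q$, and
\begin{align*}
I(\Psi(m))=\frac12|m|^2+\Xi(Q(m))+N(m)+\tO(|m|^{21}).
\end{align*}
Here $\Xi$ and $N$ are polynomials of degrees at most $10$ and $20$, with coefficients $\tO(1)$, and $\Xi(t)=a_Kt^2+\tO(t^3)$ on $[0,1]$ for some number $a_K$. Every term of $N$ has total degree at least three, and degree at least two in $m_\perp$.
\end{lemma}

\begin{proof}
We start from $I$ and treat $j=2,\ldots,19$ in turn. Write the Taylor term of degree $j+1$ of the current function that is linear in $m_\perp$ as $\langle g(m_1),m_\perp\rangle$, where $g:E_1\to E_2\oplus\cdots\oplus E_K$ is homogeneous of degree $j$. On the target space, $\mathrm{Id}-W$ has an inverse of norm at most $1/(1-r)$. Put $h:=-(\mathrm{Id}-W)^{-1}g$, and define the vector field
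\begin{align*}
\zeta(m):=h(m_1)-j^{-1}(\nabla h(m_1))^*\,Wm_\perp,
\end{align*}
whose second summand lies in $E_1$. Euler's identity $\nabla h(m_1)m_1=jh(m_1)$ gives
\begin{align*}
\langle\zeta(m),Wm\rangle=0,\qquad\langle\zeta(m),m\rangle=-\langle g(m_1),m_\perp\rangle.
\end{align*}
The time-one flow of $\zeta$ is $m+\zeta(m)+\tO(|m|^{j+1})$ on a ball of radius $1/L$, where its derivatives of each fixed order are $\tO(1)$. By the first identity, it preserves $Q$. By the second, composing with it removes the term $\langle g(m_1),m_\perp\rangle$ and changes no other term of degree at most $j+1$. The flow commutes with the orthogonal group, so the new function is again invariant.

Let $\Psi$ be the composition of these flows. The Taylor polynomial of degree $20$ of $I\circ\Psi$ has no term linear in $m_\perp$. By invariance, its restriction to $E_1$ has the form $|m_1|^2/2+\Xi(|m_1|^2)$. Since $|m_1|^2=Q(m)-Q(m_\perp)$, replacing $\Xi(|m_1|^2)$ with $\Xi(Q(m))$ produces only terms that can be included in $N$.
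\end{proof}

\end{document}
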